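# Secure Composite Coding for Index Coding with Security Constraints on Receivers: Capacity Results and Undecidability of Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure index coding, each receiver must decode one message from a broadcast and learn nothing about any single message on its prohibited list. Liu, Sadeghi, Aboutorab and Sharififar gave a partial clique covering inner bound and a polymatroidal outer bound on the capacity region. We enlarge their inner bound by a composite coding scheme with zero error, zero leakage and no keys. The scheme attains the capacity region of every problem with at most four messages and the symmetric capacity of every problem with five. For any number of messages, it attains the symmetric capacity when each receiver with a nonempty list has two interfering messages. We also refine the outer bound to one that is exact if the leakage rate only has to vanish. Finally, once three interfering messages are allowed, no algorithm distinguishes symmetric capacity $1/3$ from infeasibility under zero leakage.

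## I. Introduction

In index coding [1], [2], a server broadcasts to receivers that each want one message and already hold some others. Dau et al. [3] added security requirements, both against an eavesdropper and, for linear codes, against the receivers. Narayanan et al. [4] gave separate necessary and sufficient feasibility conditions for the case in which every interfering message must stay hidden.

Liu, Sadeghi, Aboutorab and Sharififar [5] treated arbitrary prohibited lists. They obtained the secure fractional local partial clique covering (S-FLPCC) inner bound and a polymatroidal outer bound. Further explicit consequences of the outer bound appear in [6]. We know of no later general improvement of either bound.

The paper [5] asks how to secure the stronger composite coding scheme of [7], [8]. The closest earlier work is [9], which secures composite coding against one external eavesdropper and checks optimality numerically for up to four messages. That scheme has vanishing rather than zero leakage, and often needs a shared key.

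Our contributions are the following.

1. We answer the question for composite coding (Theorem 1). The new inner bound contains the S-FLPCC bound. It gives the optimal symmetric rate $1/3$ on a five-message problem where S-FLPCC gives $0$. On other problems it beats all linear codes by an unbounded factor.
2. We give an entropic outer bound and show that it is the capacity region under vanishing leakage rate (Theorem 2).
3. We show that the scheme attains the capacity region for up to four messages and the symmetric capacity for five (Theorem 3). It also attains the symmetric capacity of *paired* problems of any size (Theorem 4). These include all problems in which each receiver with a nonempty list has two interfering messages.
4. We prove that zero-leakage feasibility is undecidable with at most three interfering messages per receiver, even if feasible inputs are promised to have symmetric capacity $1/3$ (Theorem 5).

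Section II fixes the model and Section III presents the scheme. Section IV contains the outer bound and the optimality results. Section V treats feasibility, and Section VI concludes.

We write $[n]=\{1,\dots,n\}$ and identify an element with its singleton. For a vector $\rho$, let $\rho(U)=\sum_{i\in U}\rho_i$. For a set function $g$, let $g(U|V)=g(U\cup V)-g(V)$. A *polymatroid* is a monotone submodular function with $g(\emptyset)=0$. Elements with $g(p|q)=g(q|p)=0$ are *parallel*, and can replace each other in any argument of $g$.

## II. System Model

The messages $X_i$, $i\in[n]$, are independent and uniform on $\{0,1\}^{t_i}$, where $t_i\ge0$. The server sends a deterministic function $Y=\phi(X_{[n]})\in\{0,1\}^r$. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $i\notin A_i$. Its interfering set is $B_i=(A_i\cup i)^c$ and its prohibited list is $P_i\subseteq B_i$. A code is *secure* if
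$$H(X_i|Y,X_{A_i})=0,\qquad I(X_j;Y|X_{A_i})=0\qquad(i\in[n],\ j\in P_i).\tag{1}$$

The capacity region $\mathscr C$ is the closure of the set of tuples $(t_i/r)$ of secure codes. The symmetric capacity is $C_{\rm sym}=\max\{R:(R,\dots,R)\in\mathscr C\}$. A problem is *infeasible* if every secure code has some $t_i=0$, in which case $C_{\rm sym}=0$. It is *fully private* if $P_i=B_i$ for all $i$.

**Proposition 1** ([5, Theorem 2])**.** *Let $\mathscr R_{\rm PM}$ consist of the tuples $\mathbf R$ for which some polymatroid $g$ satisfies*
$$g([n])\le1,\qquad g(i)=g(i|B_i)=R_i,\qquad g(j|B_i\setminus j)=0\qquad(i\in[n],\ j\in P_i).\tag{2}$$
*Then $\mathscr C\subseteq\mathscr R_{\rm PM}$. For a secure code one may take $g(U)=H(Y|X_{U^c})/r$.*

## III. A Secure Composite Coding Scheme

We first recall the bound to be improved. For nonempty $J\subseteq[n]$, put $\kappa_J=|J|-\min_{i\in J}|A_i\cap J|$.

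**Proposition 2** ([5, Theorem 1])**.** *The region $\mathscr C$ contains the set $\mathscr R_{\text{S-FLPCC}}$ of tuples $R_i=\sum_{J\ni i}\lambda_J/\kappa_J$, where the weights $\lambda_J\ge0$ satisfy the following for every $i$:*

- *$\sum_{J\not\subseteq A_i}\lambda_J\le1$;*
- *if $\lambda_J>0$ and $P_i\cap J\ne\emptyset$, then $i\notin J$ and $|A_i\cap J|<|J|-\kappa_J$.*

The statement in [5] has $R_i\le\sum_{J\ni i}\lambda_J/\kappa_J$. It must be read with equality, because $\mathscr C$ need not be closed downward. For instance, $P_i=B_i=\{j,k\}$ forces $R_j=R_k$ by (2).

The new scheme has two layers. A *configuration* $\mathbf D$ assigns to each receiver a decoding set $D_i$ with $i\in D_i\subseteq B_i\cup i$. The remaining messages $M_i=B_i\setminus D_i$ will mask one another. Message $k$ is split into parts of rates $\rho_k(\mathbf D)$. For each $\mathbf D$ and each nonempty $K\subseteq[n]$, the first layer forms a linear *composite* of rate $S_K(\mathbf D)$ from the $\mathbf D$-parts of the messages in $K$.

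The second layer solves the *delivery problem*. This is the non-secure index coding problem whose messages are the composites. Receiver $i$ knows those with $K\subseteq A_i$ and wants the others with $K\cap M_i=\emptyset$. Let $\mathscr C_{\rm del}$ be its zero-error capacity region. An MDS code delivers all composites to all receivers, so that $S\in\mathscr C_{\rm del}$, whenever
$$\sum_{\mathbf D}\ \sum_{K\not\subseteq A_i}S_K(\mathbf D)\le1\qquad(i\in[n]).\tag{3}$$

**Theorem 1.** *Let $\mathscr R_{\rm SCC}$ consist of the tuples $\mathbf R=\sum_{\mathbf D}\rho(\mathbf D)$ with $\rho\ge0$ for which some $S\in\mathscr C_{\rm del}$ satisfies, in every configuration and for every receiver $i$,*
$$\rho(L)\le\sum_{K:\,K\cap L\ne\emptyset,\ K\cap M_i=\emptyset}S_K\qquad(L\subseteq D_i),\tag{4}$$
$$\rho_j=0\qquad(j\in P_i\cap D_i),\tag{5}$$
$$\rho(L\setminus j)\ge\sum_{K:\,\emptyset\ne K\cap M_i\subseteq L}S_K\qquad(j\in P_i,\ j\in L\subseteq M_i).\tag{6}$$
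*Let $\mathscr R_{\rm LP}$ be the polytope obtained by requiring $S\ge0$ and (3) in place of $S\in\mathscr C_{\rm del}$. For every problem,*
$$\mathscr R_{\text{S-FLPCC}}\subseteq\mathscr R_{\rm LP}\subseteq\mathscr R_{\rm SCC}\subseteq\mathscr C.$$

**Remark 1.** Conditions (3) and (4) define enhanced composite coding [8]. Condition (6) is modelled on the secrecy inequalities of [9]. Here the inequalities involve only $M_i$, and they give zero leakage even when they hold with equality.

The following lemma finds the decoding sets for us. For a *pair* of nonnegative vectors $(\rho,S)=((\rho_k),(S_K))$, define
$$e(L)=\rho(L)-\sum_{K\cap L\ne\emptyset}S_K,\qquad d(U)=\max_{L\subseteq U}e(L),\qquad f(U)=\rho(U)-d(U).\tag{7}$$
The function $f$ is a polymatroid, being the convolution of a coverage function with a nonnegative modular function. Call the pair *admissible* if $f(i|B_i)=\rho_i$ and $f(j|B_i\setminus j)=0$ for all $i$ and $j\in P_i$. Equivalently,
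$$d(B_i\cup i)=d(B_i),\qquad d(B_i\setminus j)=d(B_i)-\rho_j.\tag{8}$$

**Lemma 1.** *Suppose finitely many admissible pairs $(\rho^m,S^m)$ satisfy $\sum_m\sum_{K\not\subseteq A_i}S_K^m\le1$ for all $i$. Then $\sum_m\rho^m\in\mathscr R_{\rm LP}$.*

*Proof.* For one pair, let $M_i$ maximize $e$ over the subsets of $B_i$, and put $D_i=(B_i\cup i)\setminus M_i$. Then (8) has three consequences.

- For $L\subseteq D_i$ we have $e(M_i\cup L)\le e(M_i)$, which is (4).
- For $j\in P_i\setminus M_i$ we have $d(B_i\setminus j)=d(B_i)$, which gives (5).
- For $j\in P_i$ and $j\in L\subseteq M_i$ we have $e(M_i\setminus L)\le e(M_i)-\rho_j$, which is (6).

The conditions are linear and homogeneous, so pairs with the same configuration can be added. ∎

*Proof of Theorem 1.* Given weights as in Proposition 2, use one pair for each $J$ with $\lambda_J>0$. Its nonzero entries are $S_J=\lambda_J$ and $\rho_k=\lambda_J/\kappa_J$ for $k\in J$. Then
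$$f(U)=\frac{\lambda_J}{\kappa_J}\min\{|U\cap J|,\kappa_J\}.$$
If $i\in J$, then $|(B_i\cup i)\cap J|\le\kappa_J$. If $P_i\cap J\ne\emptyset$, then $|B_i\cap J|>\kappa_J$. So the pair is admissible, and Lemma 1 gives the first inclusion. The second was noted at (3).

For the third, observe that (4)–(6) define a rational polyhedral cone. Scale a given solution by $1-\varepsilon$ and move to a nearby rational point of the cone with the same zero coordinates. Since $\mathscr C$ is closed, we may thus assume that $(\rho,S)$ is rational and that $S$ is dominated by the rate tuple of an actual delivery code, of length $r_0$.

Let $N$ be a common denominator and let $\mathbb F=\mathbb F_{2^m}$, where $m$ is a large multiple of $r_0$. The $\mathbf D$-part of message $k$ has $N\rho_k(\mathbf D)$ symbols of $\mathbb F$. Composite $(\mathbf D,K)$ consists of $NS_K(\mathbf D)$ linear combinations of the symbols of the $\mathbf D$-parts in $K$. Regard all coefficients as independent indeterminates, and join each composite symbol to the message symbols it involves. For fixed $\mathbf D$ and $i$, Hall's theorem gives two kinds of matchings.

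1. By (4), the message symbols of $D_i$ can be matched into the composite symbols with $K\cap M_i=\emptyset$.
2. For $j\in P_i\cap M_i$, the composite symbols with $K\cap M_i\ne\emptyset$ can be matched into the message symbols of $M_i\setminus j$. Indeed, for any set of these composite symbols, let $L$ be the union of $\{j\}$ and their sets $K\cap M_i$. The set has $N\rho(L\setminus j)$ neighbours, and by (6) it has at most that many elements.

Each matching gives a minor that is a nonzero polynomial. For large $m$, we can fix coefficients in $\mathbb F$ at which none of these minors vanishes. Send the composites, padded with zeros, by $Nm/r_0$ uses of the delivery code. Then $r=Nm$ and $t_k=rR_k$.

Receiver $i$ obtains all composites with $K\cap M_i=\emptyset$. These involve only $A_i\cup D_i$, so the first minor lets it decode its part in each configuration.

Now let $j\in P_i$. By the second minor, any change in the $\mathbf D$-part of $X_j$ can be cancelled in all composites by changing the $\mathbf D$-parts in $M_i\setminus j$. If $j\in D_i$, that part is empty by (5). So for every $\alpha$ there is a message tuple $z$, supported on $B_i$, with $z_j=\alpha$ and all composites zero. The bijection $x\mapsto x+z$ preserves $(Y,X_{A_i})$ and shifts $X_j$ by $\alpha$. Hence $X_j$ is uniform given $(Y,X_{A_i})$. ∎

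**Example 1.** Consider the fully private problem with
$$B_1=B_2=\{3,4,5\},\qquad B_3=\emptyset,\qquad B_4=B_5=\{1,2,3\}.$$
Message 3 is prohibited at every other receiver. In Proposition 2 it can therefore occur only in $J=\{3\}$, and that set violates the last condition. So S-FLPCC has $R_3=0$.

In Theorem 1, take $D_i=\{i\}$, $\rho_i=1/3$ and $S_{\{1,2\}}=S_{\{4,5\}}=S_{\{1,3,4\}}=1/3$. Conditions (3)–(5) are immediate. On each nonempty $M_i$, the nonempty sets $K\cap M_i$ are the two edges of a path, which gives (6). The rate $1/3$ is optimal, since $1\ge g(3)+g(1|3)+g(4|\{1,3\})=3R$.

## IV. Performance Bounds and Optimality of the Scheme

### A. An Entropic Outer Bound

A set function is *almost entropic* if it is a limit of joint entropy functions. These functions form a closed convex cone of polymatroids, and so are preserved by conditioning. Let $\mathscr R_{\rm AE}$ consist of the tuples $\mathbf R$ for which some almost entropic $h$ satisfies, for all $i$ and $j\in P_i$,
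$$h(i)\le R_i,\qquad h(i|A_i)=0,\qquad h(j|A_i)=R_j,\qquad \mathbf R([n])-h([n])\le1.\tag{9}$$

Allowing any polymatroid $h$ in (9) gives exactly $\mathscr R_{\rm PM}$. To see this, use the mutually inverse substitutions
$$g(U)=\mathbf R(U)-h(U|U^c),\qquad h(U)=\mathbf R(U)-g(U|U^c).\tag{10}$$
They preserve submodularity and give $g(p|U)+h(p|(U\cup p)^c)=R_p$ for $p\notin U$. This identity yields monotonicity and exchanges (2) with (9).

Let $\mathscr C_{\rm van}$ be the capacity region under vanishing leakage rate. It consists of the $\mathbf R$ such that, for every $\varepsilon>0$, some zero-error code has $|t_i/r-R_i|\le\varepsilon$ and $I(X_j;Y|X_{A_i})\le\varepsilon r$ for all $i$ and $j\in P_i$.

**Theorem 2.** *For every problem, $\mathscr C\subseteq\mathscr C_{\rm van}=\mathscr R_{\rm AE}\subseteq\mathscr R_{\rm PM}$.*

The last inclusion can be strict even with empty lists [10]. The proof adds a leakage estimate to the covering argument known for non-secure problems [11], [12]. Related entropic characterizations appear in [13].

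**Lemma 2.** *Let $h$ be almost entropic on $E$, with $h(i)\le R_i$ and $\mathbf R(E)-h(E)\le1$. For every $\varepsilon>0$ there is an encoder with $|t_i/r-R_i|\le\varepsilon$ such that, for all $A\subseteq E$ and $p\notin A$:*

- *if $h(p|A)=0$, then $H(X_p|Y,X_A)=0$;*
- *if $h(p|A)=R_p$, then $I(X_p;Y|X_A)\le\varepsilon r$.*

*Proof.* Fix $\delta>0$. By Chan and Yeung [14], for arbitrarily large $N$ there is a finite set $\Omega$ of $E$-tuples such that each projection $\Omega\to\Omega_U$ has fibres of equal size and $\bigl|\log|\Omega_U|-Nh(U)\bigr|\le\delta N$. Implied constants below depend only on $E$ and $\mathbf R$.

Put $t_i=\lceil N(R_i+\delta)\rceil$ and $\tau=\sum t_i$, and embed $\Omega_i$ in $\{0,1\}^{t_i}$. If $h(p|A)=0$, each element of $\Omega_A$ has at most $2^{2\delta N}$ extensions in $\Omega_{A\cup p}$. Number these extensions, and keep the tuples with the most frequent list of numbers over all such $(p,A)$. This leaves a set $\Omega'$ with $\log|\Omega'|\ge Nh(E)-O(\delta N)$, on which $x_A$ determines $x_p$ whenever $h(p|A)=0$.

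Choose $\lceil\tau2^\tau/|\Omega'|\rceil$ independent uniform translates of $\Omega'$. They fail to cover $\{0,1\}^\tau$ with probability at most $2^\tau\exp(-\tau)<1$. Fix a cover, and let $Y$ index the first translate containing $X$. This proves the first assertion.

The index needs at most $\tau-Nh(E)+O(\delta N)$ bits. Thus we may take $r=N+O(\delta N)$, and $H(X|Y)\ge Nh(E)-O(\delta N)$. Given $Y$, the tuple $X$ lies in a known translate of $\Omega$, so
$$H(X|Y)\le\log|\Omega_A|+H(X_p|Y,X_A)+\log\frac{|\Omega|}{|\Omega_{A\cup p}|}.$$
Hence $H(X_p|Y,X_A)\ge Nh(p|A)-O(\delta N)$. Taking $\delta$ small proves the second assertion. ∎

*Proof of Theorem 2.* Lemma 2 gives $\mathscr R_{\rm AE}\subseteq\mathscr C_{\rm van}$. Conversely, for codes as in the definition of $\mathscr C_{\rm van}$, the functions $H(X_U|Y)/r$ are bounded and almost entropic. Also $H(X|Y)\ge\sum t_i-r$. Any limit point as $\varepsilon\to0$ therefore satisfies (9). The other inclusions follow from the definitions and (10). ∎

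### B. Problems with at Most Five Messages

**Theorem 3.** *If $n\le4$, then $\mathscr R_{\rm LP}=\mathscr C=\mathscr R_{\rm PM}$. If $n=5$, these three regions contain the same symmetric tuples.*

We use the known list of the 41 extreme rays of the polymatroid cone on four elements [15]. Up to scaling, each has one of three forms:

- **(a)** $\min\{\sigma,\rho(U)\}$, where $0\le\rho_i\le\sigma\le\rho([4])$ (29 rays);
- **(b)** a rank-two matroid with parallel classes $\{a,b\},\{c\},\{c'\}$ (6 rays);
- **(c)** rank 2 on singletons, 3 on five pairs, and 4 on the remaining pair and all larger sets (6 rays).

**Lemma 3.** *For every polymatroid $g$ on $[4]$ there are finitely many pairs with $\sum_m\rho_i^m=g(i)$ and $\sum_{m,K}S_K^m=g([4])$. Each pair satisfies $\sum_{K\ni4}S_K=\rho_4$ and, for all $B$ and $i\notin B$,*
$$g(i|B)=g(i)\ \Rightarrow\ f(i|B)=\rho_i,\qquad g(i|B)=0\ \Rightarrow\ f(i|B)=0.\tag{11}$$

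*Proof.* Write $g$ as a sum of functions on extreme rays. Every polymatroid satisfies $0\le g(i|B)\le g(i)$, so each summand inherits the equalities on the left of (11).

In form (c), the first equality requires $|B|\le1$ and the second requires $|B|\ge2$. We may therefore replace that summand by $\min\{4,2|U|\}$, which has form (a) and the same singleton and total ranks.

Form (a) is the function $f$ of the pair with the given $\rho$ and with $S_{[4]}=\rho_4$, $S_{[3]}=\sigma-\rho_4$. In form (b), choose the labels so that $c\ne4$. It is then the function $f$ of the pair with all $\rho_i=1$ and $S_{\{a,b,c\}}=S_{\{c,c'\}}=1$. ∎

*Proof of Theorem 3.* It suffices to place the stated points of $\mathscr R_{\rm PM}$ in $\mathscr R_{\rm LP}$. For $n\le4$, apply Lemma 3 to a solution of (2), temporarily adding elements of rank zero if needed. The pairs are admissible, so Lemma 1 applies.

Let $n=5$, and let $g$ satisfy (2) with all $R_i=R>0$. Call a receiver *restricted* if $P_i\ne\emptyset$. If there is none, we use the result of [7] that composite coding attains the polymatroidal bound for every non-secure problem with five messages.

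A restricted receiver has $|B_i|\ge2$, since $R>0$. So one of the following cases holds after relabelling. A bar denotes the map that sends 5 to 4 and fixes $[4]$.

*Case 1: $A_5=\emptyset$.* Then $g(5|U)=R$ for all $U\subseteq[4]$. Hence 5 is on no prohibited list, and $g(i|B)=g(i|B\setminus5)$ for $i\ne5$. Apply Lemma 3 to the restriction of $g$ to $[4]$, and add the pair with $\rho_5=S_{\{5\}}=R$. All pairs are admissible, and their total composite rate is $g([5])\le1$.

*Case 2: a restricted receiver has $B_i=\{4,5\}$.* Then $g(\{4,5\})=R$, so 4 and 5 are parallel and $g(U)=g(\bar U)$. Apply Lemma 3 on $[4]$. In each pair, put $\rho_5=\rho_4$ and add 5 to every $K$ that contains 4.

The new polymatroid $f'$ extends $f$. Since $\sum_{K\ni4}S_K=\rho_4$, it has $f'(4)=f'(5)=f'(\{4,5\})=\rho_4$. Thus $f'(U)=f(\bar U)$, and (11) gives admissibility. The total composite rate is $g([4])\le1$.

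*Case 3: every restricted receiver $i$ knows exactly one message $a(i)$.* Let $h$ correspond to $g$ by (10). We first show that we can relabel so that $A_5=\{4\}$ and
$$h(\bar i|\bar A_i)=0,\qquad h(\bar j|\bar A_i)=R\qquad(i\in[5],\ j\in P_i).\tag{12}$$

If $a$ permutes the restricted receivers, the messages on each of its cycles are parallel in $h$. Label any restricted receiver 5. Otherwise, give the label 5 to a restricted receiver outside the image of $a$. In both cases label $a(5)=4$, so that $h(5|4)=0$. This gives the first identity in (12).

If 4 and 5 are parallel, the second identity is immediate. If they are not, then $h(5)<h(4)\le R$, so 5 is on no prohibited list. By our choice, no restricted receiver knows it either. The bar then changes nothing in the second identity, and (12) follows.

On $[4]$, define $d_0(U)=h(U|[4]\setminus U)$ and the polymatroid $g_0(U)=R|U|-d_0(U)$. By (12), $g_0(i)=R$ for $i\le3$. Apply Lemma 3 to $g_0$. Add one extra pair whose only possibly nonzero entry is $\rho_4=R-g_0(4)$; it has $f=0$. Now extend every pair by setting $\rho_5=S_{\{4,5\}}=\rho_4$.

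For $U\subseteq[5]$, let $U^\circ$ be $U\cap[3]$, together with 4 if $\{4,5\}\subseteq U$. An extended pair has $e'(L)=e(L\setminus5)$ unless $4\in L$ and $5\notin L$. In that case $e'(L)=e(L)-\rho_4\le e(L\setminus4)$. Hence
$$d'(U)=d(U^\circ).$$

Since $[4]\setminus U^\circ=\overline{U^c}$, the identities (12) say that
$$d_0((B_i\cup i)^\circ)=d_0(B_i^\circ),\qquad d_0((B_i\setminus j)^\circ)=d_0(B_i^\circ)-R.$$
In the first equation, the two sets are equal or differ by one element $p$. In the latter case $g_0(p|B_i^\circ)=R=g_0(p)$, and the extra pair has $\rho_p=0$. In the second equation, the sets differ by $\bar j$, and $g_0(\bar j|(B_i\setminus j)^\circ)=0$. By (11), every extended pair therefore satisfies (8).

Each message has total rate $R$. The total composite rate is $g_0([4])+R=5R-h([5])\le1$. Lemma 1 completes all three cases. ∎

### C. Paired Problems of Any Size

Let $\sim$ be the equivalence relation generated by setting $j\sim k$ whenever $B_i=\{j,k\}$ and $P_i\ne\emptyset$. A problem is *paired* if, for every $i$ and $j\in P_i$, some $k\in B_i\setminus j$ has $k\sim j$. This holds in particular if $|B_i|=2$ whenever $P_i\ne\emptyset$. Receivers with empty lists may have arbitrary side information.

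**Theorem 4.** *In a paired problem, $\mathscr R_{\rm SCC}$, $\mathscr C$ and $\mathscr R_{\rm AE}$ contain the same tuples among those constant on the classes of $\sim$. In particular, the scheme attains $C_{\rm sym}$. Moreover, $C_{\rm sym}>0$ if and only if no $B_i$ meets the class of $i$.*

*Proof.* Let $\mathbf R\in\mathscr R_{\rm AE}$ be constant on classes, with $h$ and $g$ as in (9) and (10). If $B_i=\{j,k\}$ and $j\in P_i$, then $g(\{j,k\})=g(k)=g(j)$. So equivalent messages are parallel in $g$. In particular, $R_i=g(i|B_i)=0$ if $B_i$ meets the class of $i$.

Choose a set $Z$ of class representatives, and let a bar now denote passage to representatives. The function $h'(U)=h(U|Z^c)$ is almost entropic on $Z$. It satisfies $h'(p)\le R_p$ and $\mathbf R(Z)-h'(Z)=g(Z)\le1$. If $R_i>0$, then
$$h'\bigl(\bar i\,\big|\,Z\setminus(\bar B_i\cup\bar i)\bigr)=R_i-g(\bar i|\bar B_i)=0.$$
The conditioning set represents exactly the classes contained in $A_i$.

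Use the single configuration $D_i=\{i\}$ with $\rho=\mathbf R$. For each class $J$, let $S_J$ be its common rate, and let all other $S_K$ vanish. The only composite of positive rate that receiver $i$ can want is that of its own class. Lemma 2, applied to $h'$, shows that $S\in\mathscr C_{\rm del}$.

Condition (4) holds because either $R_i=0$ or the class of $i$ avoids $B_i$. Condition (5) is vacuous. Each class counted on the right of (6) has a member in $L\setminus j$, because the problem is paired. So (6) holds and $\mathbf R\in\mathscr R_{\rm SCC}$.

Finally, if no $B_i$ meets the class of $i$, the same assignment with all rates $1/n$ satisfies (3)–(6). ∎

**Corollary 1.** *On fully private problems, the symmetric rate of the scheme can exceed that of every linear code by an arbitrarily large factor.*

*Proof.* By [16, Theorem 1.2], the ratio of the best vector linear broadcast rate to the optimal broadcast rate $\beta$ is unbounded over non-secure problems in which a message may have several receivers. Given such a problem, build a fully private one as follows.

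- For each message $p$, take two copies $p,p^*$ with empty interfering sets.
- For each receiver wanting $p$ with interfering set $B$, take another copy of $p$ with interfering set $\{q,q^*:q\in B\}$.
- For each copy $p'\ne p$ of $p$, add an auxiliary message with interfering set $\{p,p'\}$.

This problem is paired. Its class composites can be delivered by the original code, the sum of all composites, and the sum of the auxiliary ones. So the scheme attains symmetric rate $1/(\beta+2)$.

In a secure linear code, all copies of a message are parallel and hence have the same column space. Setting everything except the first copies to zero gives a linear code for the original problem. ∎

## V. A Necessary Condition for Feasibility and an Undecidability Result

The last test in Theorem 4 takes polynomial time. We now show that no test exists once three interfering messages are allowed.

Reductions from word problems were used for network coding by Li [17] and for entropic matroids by Kühne and Yashfe [18]. We borrow the triangular encoding of group presentations used in [18]; see also [19]. For non-secure index coding, deciding whether the broadcast rate is below an input integer is undecidable [20], although those problems are always feasible. Below, a Ceva configuration is imposed on the dual function $g$, which keeps both the rate and the interfering sets bounded.

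### A. The Necessary Condition

A *triple system* consists of disjoint finite symbol sets $\Sigma_1,\Sigma_2,\Sigma_3$, a set $T\subseteq\Sigma_1\times\Sigma_2\times\Sigma_3$ using every symbol, and distinct $u,v\in\Sigma_1$. Its *points* are the symbols, the triples, and three further elements $b_1,b_2,b_3$, indexed modulo 3. For $s\in\Sigma_k$ and $o=(s_1,s_2,s_3)\in T$, define the *lines*
$$L(s)=\{b_k,b_{k+1},s\},\qquad L(o,k)=\{b_{k+2},s_k,o\}.$$
Fix a triple $o^*$ containing $u$. The *tests* are all pairs
$$(b_{k+2},L(s)),\qquad(b_k,L(o,k)),\qquad(b_{k+1},L(o,k)),\qquad(v,L(o^*,1)).$$

The associated fully private problem has one message for each point, with empty interfering set. For each test $(p,L)$ it has two new messages $p',p''$, with $B_{p'}=L$ and $B_{p''}=\{p,p'\}$. Products below are read from left to right.

**Lemma 4.**

1. *If the problem is feasible, there are permutations $\pi_s$ of a finite set such that $\pi_{s_1}\pi_{s_2}\pi_{s_3}=1$ on $T$ and $\pi_u\ne\pi_v$.*
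2. *Suppose there are invertible matrices $G_s$ over a finite field of characteristic two such that $G_{s_1}G_{s_2}G_{s_3}=I$ on $T$ and $G_u-G_v$ is invertible. Then $C_{\rm sym}=1/3$.*

*Proof.* Take any secure code, with $g$ as in Proposition 1. For a test $(p,L)$, security at $p''$ makes $p$ and $p'$ parallel. The constraints at $p'$ then give
$$g(p|L)=R_p,\qquad g(j|L\setminus j)=0\quad(j\in L).\tag{13}$$
Let $\Phi(U)$ be the set of message tuples that vanish outside $U$ and have codeword $\phi(0)$. For $p\notin U$ we have $rg(p|U)=I(X_p;Y|X_{(U\cup p)^c})$. This yields two facts.

- **(D)** For a test $(p,L)$, two tuples with the same codeword that agree outside $L\cup p$ also agree at $p$.
- **(S)** If $g(p|U)=0$, then $x_p$ takes every value on $\Phi(U\cup p)$.

*Part 1.* Assume all message lengths are positive. Fix $o=(s_1,s_2,s_3)$ and $k$, and let $U=\{b_1,b_2,b_3,s_k,o\}$. By (D) for the tests $(b_k,L(o,k))$ and $(b_{k+1},L(o,k))$, the coordinates $x_{b_k}$ and $x_{b_{k+1}}$ determine each other on $\Phi(U)$. By (S), each already takes every value on the subset $\Phi(L(s_k))$. That subset therefore defines a bijection $\pi_{s_k}$, independent of $o$, and
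$$\pi_{s_k}\text{ sends }x_{b_k}\text{ to }x_{b_{k+1}}\quad\text{for every }x\in\Phi(U).\tag{14}$$
In particular, $b_1,b_2,b_3$ have the same alphabet.

By (13),
$$g(b_1|\{b_2,b_3,o\})\le g(s_2|\{b_2,b_3\})+g(b_1|\{s_2,o\})=0.$$
So $x_{b_1}$ takes every value on $\Phi(\{b_1,b_2,b_3,o\})$. These tuples satisfy (14) for all three $k$. Hence $\pi_{s_1}\pi_{s_2}\pi_{s_3}=1$.

Suppose $\pi_u=\pi_v$. Choose $x\in\Phi(L(u))$ and $x'\in\Phi(L(v))$ with $x_{b_1}=x'_{b_1}\ne0$. They agree outside $\{u,v\}$, so the test $(v,L(o^*,1))$ gives $x'_v=x_v=0$. Thus $x'$ agrees with the zero tuple outside $\{b_1,b_2\}$. The test $(b_1,L(o^*,3))$ now gives $x'_{b_1}=0$, a contradiction.

*Part 2.* The tests $(b_2,L(o^*,2))$ and $(b_3,L(u))$ give $R_{b_1}+R_{b_2}+R_{b_3}=g(\{b_1,b_2,b_3\})\le1$. So $C_{\rm sym}\le1/3$.

Let the matrices have order $\ell$. In the space of triples of row vectors $(y_1,y_2,y_3)\in(\mathbb F^\ell)^3$, define the $\ell$-dimensional subspaces
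$$\begin{aligned}
V_{b_k}&=\{y_{k+1}=y_{k+2}=0\},\\
V_s&=\{y_{k+1}=y_kG_s,\ y_{k+2}=0\}\qquad(s\in\Sigma_k),\\
V_o&=\{y_2=y_1G_{s_1},\ y_3=y_2G_{s_2}\}.
\end{aligned}$$
Any two subspaces on $L(s)$ span $\{y_{k+2}=0\}$. Any two on $L(o,k)$ span $\{y_{k+1}=y_kG_{s_k}\}$, where for $k=3$ we use $G_{s_1}G_{s_2}G_{s_3}=I$. For every test $(p,L)$, the space $V_p$ meets the span of $L$ trivially. For the last test, this is the invertibility of $G_u-G_v$.

Put $V_{p'}=V_p$, and let $V_{p''}$ be any $\ell$-dimensional subspace meeting $V_p$ trivially. Identify each $X_i$ with an element of $V_i$ and send $Y=\sum_iX_i$. Each $V_i$ meets $\sum_{k\in B_i}V_k$ trivially, so receiver $i$ decodes. For $j\in B_i$ we have $V_j\subseteq\sum_{k\in B_i\setminus j}V_k$, so the shift argument of Theorem 1 gives zero leakage. The rate is $1/3$. ∎

**Example 2.** Take the eight triples $(s_{ab},y_a,z_b)$ and $(s'_{ab},y'_a,z'_b)$ for $a,b\in\{1,2\}$. Here $s'_{ab}=s_{ab}$, except that $s_{22}=u$ and $s'_{22}=v$. The classical quadrangle identity gives
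$$\pi_u=\pi_{s_{12}}\pi_{s_{11}}^{-1}\pi_{s_{21}}=\pi_v,$$
so the problem is infeasible.

Now consider the sets $\{b_k,b_{k+1}\}\cup\Sigma_k$ and, for $s\in\Sigma_k$, the sets $\{b_{k+2},s\}\cup\{o:s_k=s\}$. Any two share at most one point, so they are the nontrivial lines of a simple rank-three matroid. Make each $p'$ parallel to $p$ and each $p''$ parallel to some other point. One third of the rank function satisfies (2) with all $R_i=1/3$. Thus neither Proposition 1 nor the feasibility tests derived from it in [5] detect this infeasibility.

### B. Undecidability

**Theorem 5.** *No algorithm distinguishes $C_{\rm sym}=1/3$ from infeasibility for fully private problems with $|B_i|\le3$ for all $i$, even under the promise that one of the two holds.*

*Proof.* We use Slobodskoi's theorem [21], in the form stated in [18]. Given a finite group presentation and a generator $w$, it is undecidable whether $w$ has a nontrivial image in some finite quotient.

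Add a new generator $z$, with no new relators, and let $F$ be the free group on all generators. Let $\Sigma\subseteq F$ consist of $1$, the generators, $wz$, $zw$, all prefixes of the relators, and the inverses of these elements. Take three copies of $\Sigma$ as the symbol sets. Let $T$ contain all triples with product $1$ in $F$, together with $(q,1,1)$ for each relator $q$. Put $u=wz$ and $v=zw$ in the first copy.

Suppose the associated problem is feasible. Write $\pi_x^k$ for the permutation that Lemma 4 assigns to $x$ in copy $k$. Put $a=\pi_1^1$ and $b=\pi_1^2$, and replace $\pi_x^1,\pi_x^2,\pi_x^3$ by
$$\pi_x^1a^{-1},\qquad a\pi_x^2(ab)^{-1},\qquad ab\,\pi_x^3.$$
This preserves the conclusions of the lemma and makes every $\pi_1^k$ the identity.

The orderings of $(x,x^{-1},1)$ give $\pi_x^k=(\pi_{x^{-1}}^l)^{-1}$ for $k\ne l$. So $\theta(x)=\pi_x^k$ does not depend on $k$. The triples $(x,y,(xy)^{-1})$ give $\theta(xy)=\theta(x)\theta(y)$ whenever $x,y,xy\in\Sigma$. By induction on prefixes, the images of the generators satisfy all relators. Since $\theta(wz)\ne\theta(zw)$, we have $\theta(w)\ne1$. Thus $w$ survives in a finite quotient.

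Conversely, suppose $w$ survives in a finite quotient. Take the regular representation of that quotient over a large finite field of characteristic two. Then $w$ maps to a permutation matrix $Q$ with no fixed point. Send $z$ to a diagonal matrix $\Lambda$ with distinct nonzero entries. This defines a homomorphism $x\mapsto G_x$ on $F$ that kills the relators, so all triple equations hold. Moreover,
$$(G_u-G_v)_{ab}=Q_{ab}(\Lambda_{bb}-\Lambda_{aa}).$$
This matrix has exactly one nonzero entry in each row and column, so it is invertible. Lemma 4 gives $C_{\rm sym}=1/3$. ∎

Consequently, every algorithm that outputs rational upper bounds on $C_{\rm sym}$ outputs at least $1/3$ on some infeasible problem. Every algorithm that outputs nonnegative rational lower bounds outputs $0$ on some problem with $C_{\rm sym}=1/3$.

This limitation also applies to Theorem 1. By scaling, $\mathscr R_{\rm SCC}$ has a positive symmetric point exactly when $\mathscr R_{\rm LP}$ does, and a linear program decides the latter. So the optimality proved for two interfering messages fails for three.

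## VI. Concluding Remarks

Composite coding can be given zero leakage against the receivers by the linear constraints (5) and (6). Security is settled in the first layer, so the second layer may be any index code, linear or not. The resulting bound contains S-FLPCC and is optimal in the cases of Theorems 3 and 4.

The full capacity region for five messages is not determined here. It would also be of interest to find the least number of messages at which the polymatroidal bound on the symmetric capacity fails. By Theorem 3, that number is at least six.

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

[2] F. Arbabjolfaei and Y.-H. Kim, "Fundamentals of index coding," *Found. Trends Commun. Inf. Theory*, vol. 14, 2018.

[3] S. H. Dau, V. Skachek, and Y. M. Chee, "On the security of index coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

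[4] V. Narayanan, J. Ravi, V. K. Mishra, B. K. Dey, N. Karamchandani, and V. M. Prabhakaran, "Private index coding," arXiv:2006.00257.

[5] Y. Liu, P. Sadeghi, N. Aboutorab, and A. Sharififar, "Secure index coding with security constraints on receivers," *Proc. ISITA*, 2020; arXiv:2001.07296.

[6] Y. Liu, L. Ong, P. Sadeghi, N. Aboutorab, and A. Sharififar, "On converse results for secure index coding," arXiv:2105.07211.

[7] F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. Şaşoğlu, and L. Wang, "On the capacity region for index coding," *Proc. IEEE ISIT*, 2013.

[8] Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "On the capacity for distributed index coding," *Proc. IEEE ISIT*, 2017.

[9] Yuxin Liu, B. N. Vellambi, Y.-H. Kim, and P. Sadeghi, "On the capacity region for secure index coding," *Proc. IEEE ITW*, 2018; arXiv:1809.03615.

[10] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" *IEEE Trans. Inf. Theory*, vol. 61, 2015.

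[11] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," *Proc. IEEE FOCS*, 2008.

[12] A. Mazumdar, "On a duality between recoverable distributed storage and index coding," *Proc. IEEE ISIT*, 2014.

[13] T. H. Chan and A. Grant, "Network coding capacity regions via entropy functions," arXiv:1201.1062.

[14] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[15] F. Matúš and M. Studený, "Conditional independences among four random variables I," *Combin. Probab. Comput.*, vol. 4, 1995.

[16] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," *Proc. IEEE FOCS*, 2011; arXiv:1108.2489.

[17] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

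[18] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[19] R. Hirsch and M. Jackson, "Undecidability of representability as binary relations," *J. Symbolic Logic*, vol. 77, 2012.

[20] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, Appendix A.

[21] A. M. Slobodskoi, "Unsolvability of the universal theory of finite groups," *Algebra and Logic*, vol. 20, 1981.
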